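# What Exact Gradient Averaging Hides: A Dimension Threshold and a Sharp Degree Bound for Finite-Time Push-Sum Optimization over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines what remains hidden in the iterates of the privacy-preserving finite-time push-sum gradient method (PrFTPS-GD) of Chen, Jiang, Charalambous and Shi. The method releases only the exact average of $n$ gradients on $\mathbb R^p$, but the gradients are evaluated at different points. For generic parameters on any strongly connected digraph, we describe all analytic costs that produce the same iterates. Each local cost is determined up to a quadratic polynomial if and only if $n>p$. For smooth costs and $n>p$, the highest order of a hidden derivative at the optimum depends only on the digraph and on $p$. Its maximum over digraphs is exactly $\max\{p,\lfloor (n-2)/\lfloor (n-1)/p\rfloor\rfloor\}$, attained by the star. On large Hamiltonian digraphs it is at most two. We also give finite-horizon and stability bounds.

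**Index Terms**—Distributed optimization, privacy, finite-time consensus, directed graph, identifiability.

## I. INTRODUCTION

Consider $n$ agents that communicate over a digraph and wish to solve
$$\min_{x\in\mathbb R^p}F(x):=\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ encodes the private data of agent $i$. The messages of standard algorithms for (1) can expose these data. Gade and Vaidya [1] observed that an adversary who sees the states of decentralized gradient descent can estimate the local gradients, and El Mrini et al. [2] attacked non-neighboring nodes. Farokhi et al. [3] studied the recovery of a quadratic objective from gradient iterations.

A natural defense is to release only the average gradient. Chen et al. [4] did so over digraphs by combining state decomposition [5] with the finite-time gradient method of [6]. They proved that, under topological conditions, their method PrFTPS-GD leaves each local gradient value with an uncertainty of infinite diameter. Gao et al. [7] used a related notion, based on constant shifts of the gradient. Such guarantees hold as soon as a linear term of $f_i$ is hidden, and they say nothing about the rest of $f_i$.

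Several attacks on aggregation are known. Lam et al. [8] exploited varying participation, and Yu et al. [9] exploited sums over different neighborhoods. The closest mechanism to ours is that of Pasquini et al. [10], in which a malicious server sends different, specially crafted models to different users. In PrFTPS-GD, by contrast, every agent contributes to every sum and all agents follow the protocol.

Nevertheless, PrFTPS-GD averages its gradients in finite time and its decision variables only asymptotically. The gradients are therefore taken at different points. We ask: *which changes of the local costs leave the whole run unchanged?* The iterates stay in a subspace of $\mathbb R^{np}$ of dimension at most $n+p-1$, so the agents' arguments are far from independent. The answer turns out to depend on the dimension and on the topology. Our contributions are as follows.

1. For analytic costs, we give a necessary and sufficient rank condition for $f_i$ to be determined up to a quadratic. For generic weights the condition is $n>p$, and we describe all undetectable changes for every $n$ and $p$ (**Theorem 1**).
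2. For smooth costs, we find the exact maximum, over all digraphs, of the order of a hidden derivative at the optimum (**Theorem 2**).
3. We bound what remains hidden after finitely many, possibly inexact, observations (**Theorem 3**).

The proofs reduce a single run to a functional equation of the type studied by Wilson [11], Ghurye and Olkin [12], and Almira and Shulman [13]. Classical elimination bounds the degree of the solutions in terms of the number of summands. Our bound is at most $\max\{p,2p-2\}$ for every number of summands, and it is attained. The reduction adapts Poincaré–Sternberg linearization [14], [15]. We also use the idea, found in Emmrich [16], that a large Galois group forces eigenvector minors to be nonzero.

*Notations:* $\mathbf 1$ is the all-ones vector, $\mathbf e_l$ is a coordinate vector, and $\odot$ is the entrywise product. The $j$th row of a matrix $Y$, written as a column, is $Y_j$. The derivative along $v$ is $\partial_v$, and multi-index notation is standard. Orthogonality over $\mathbb C$ refers to the bilinear form $v^\top w$. A quadratic is a polynomial of degree at most two. "Analytic" means real analytic on the whole space, and "a.e." refers to Lebesgue measure.

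## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

Let $\mathcal G$ be a digraph on $n\ge2$ nodes, and let $N_i^-$ be the set of in-neighbors of node $i$.

**Assumption 1.** $\mathcal G$ is strongly connected. The weight matrix $A=[a_{ij}]$ is row-stochastic, with $a_{ij}>0$ exactly when $j\in N_i^-\cup\{i\}$.

The eigenvalues of $A$ are then $\lambda_1=1$ and $\lambda_2,\dots,\lambda_n$, with $|\lambda_k|<1$ for $k\ge2$. Let $u>0$ satisfy $u^\top A=u^\top$ and $u^\top\mathbf 1=1$. We parametrize weight matrices by their positive off-diagonal entries.

### B. The PrFTPS-GD Iteration

The inner push-sum routine of [4] returns an exact average, so the outer iteration is
$$x_i(t+1)=\sum_j a_{ij}x_j(t)-\eta y(t),\qquad y(t)=\frac1n\sum_j\nabla f_j(x_j(t)).\tag{2}$$
The initial states are arbitrary. Let $X(t)\in\mathbb R^{n\times p}$ have rows $x_j(t)^\top$.

**Definition 1.** A profile $f=(f_1,\dots,f_n)$ is *admissible* if each $f_j$ is $C^\infty$ and $\mu I\preceq\nabla^2f_j\preceq LI$ for some $0<\mu\le L<1/\eta$.

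Apart from infinite differentiability, this follows from the hypotheses of [4]. The true profile is assumed admissible throughout, and $x^\star$ denotes the solution of (1). Put $z=\sum_ju_jx_j$ and $d_j=x_j-z$. Then
$$z(t+1)=z(t)-\frac\eta n\sum_j\nabla f_j(z(t)+d_j(t)),\qquad d_i(t+1)=\sum_ja_{ij}d_j(t).\tag{3}$$

Let $\kappa_1,\dots,\kappa_p$ be the eigenvalues of $\nabla^2F(x^\star)/n$, and let $\nu_l=1-\eta\kappa_l\in(0,1)$.

**Assumption 2.**

(a) $A$ is invertible, and no ratio of two distinct eigenvalues of $A$ is a root of unity.

(b) If $\Gamma$ is the multiplicative group generated by the eigenvalues of $A$, then $\nu^\alpha\notin\Gamma$ for all $\alpha\in\mathbb Z^p\setminus\{0\}$.

Part (a) holds whenever $A$ has positive spectrum, and for a.e. $A$ by Lemma 3 below. If the $\kappa_l$ are distinct, part (b) excludes only countably many stepsizes. Indeed, $\Gamma$ is countable and each $\nu^\alpha$ is a nonconstant rational function of $\eta$.

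### C. Information Set and Privacy Inferring Model

We treat the inner routine as an ideal aggregator. The adversary knows $A$, $\eta$ and the iterates $X(t)$, and sees no inner message. Since (2) transmits $x_j(t)$ unmasked, one tapped outgoing link per agent supplies the iterates. Remark 2 discusses weaker adversaries.

**Definition 2.** A *perturbation* is a tuple $h=(h_1,\dots,h_n)$ of smooth functions with bounded Hessians. It is *invisible* if
$$r_h(t):=\sum_j\nabla h_j(x_j(t))=0\qquad\text{for all }t\ge0.$$

The difference of two admissible profiles is a perturbation. Conversely, if $h$ is a perturbation, then $f+\epsilon h$ is admissible for small $\epsilon$. By (2), $f+h$ produces the same iterates as $f$ if and only if $h$ is invisible. Our problem is to determine the invisible perturbations.

## III. MAIN RESULTS

We first turn invisibility into a functional equation. We then solve it for analytic and for smooth costs, and finally consider finite horizons.

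### A. From One Run to a Functional Equation

In this subsection and in the Appendix, we translate coordinates so that $x^\star=0$.

Let $\mathcal E$ be the ring of formal sums $\sum_\gamma P_\gamma(t)\gamma^t$ with $P_\gamma\in\mathbb C[t]$. The *base* $\gamma$ ranges over all products of nonnegative powers of $\nu_1,\dots,\nu_p,\lambda_2,\dots,\lambda_n$. Only finitely many bases have modulus above a given positive number. Hence elements with no term of base $1$ can be substituted into formal power series.

A sequence has *expansion* $E\in\mathcal E$ if, for every $\sigma>0$, it differs by $O(\sigma^t)$ from the sum of the terms of $E$ with $|\gamma|\ge\sigma$. Expansions are unique, because a finite sum with a nonzero term of base $|\gamma|>\sigma$ is not $O(\sigma^t)$. By (3), each $d_j(t)$ is a finite sum with bases among $\lambda_2,\dots,\lambda_n$ and polynomial coefficients of degree less than $n$.

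**Lemma 1.** Under Assumptions 1 and 2, for a.e. $X(0)$, the sequence $z(t)$ has an expansion $\hat z$ with no term of base $1$. Moreover, if complex formal power series $\hat h_1,\dots,\hat h_n$ satisfy
$$\sum_j\nabla\hat h_j(\hat z+d_j(t))=0\quad\text{in }\mathcal E^p,\tag{4}$$
then, with a free variable $\zeta=(\zeta_1,\dots,\zeta_p)$,
$$\sum_j\nabla\hat h_j(\zeta+d_j(t))=0\quad\text{in }\mathcal E[[\zeta]]^p.\tag{5}$$
The Taylor series of every invisible perturbation satisfy (4).

*Proof:* See Appendix A. ∎

Define the subspaces
$$U_{ij}=\operatorname{span}\{x_i(t)-x_j(t):t\ge0\},\qquad U_i=\bigcap_{j\ne i}U_{ij},\qquad U=\operatorname{span}\{x_i(0)-x_j(0):i,j\}.$$
They do not depend on the costs, and $U_{ij}\subseteq U$. By the Cayley–Hamilton theorem, the times $t\le n-2$ suffice to span $U_{ij}$.

**Lemma 2.** Let Assumptions 1 and 2(a) hold, and let $v\in U_i$. There is an integer $K$ such that (5) implies $\partial_v^K\hat h_i=0$.

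*Proof:* See Appendix B. ∎

**Lemma 3.** On every strongly connected digraph, a.e. weight matrix has the following properties.

1. The numbers $\lambda_2,\dots,\lambda_n$ are nonzero, and $\prod_{k\ge2}\lambda_k^{\beta_k}\ne1$ for every nonzero integer vector $\beta$. In particular, they are distinct and Assumption 2(a) holds.
2. The right eigenvector matrix $V=[v_1,\dots,v_n]=[v_{jk}]$, with $v_1=\mathbf 1$, has no zero entry. Every square submatrix that uses the first column is nonsingular.

*Proof:* See Appendix C. ∎

### B. Privacy Analysis for Analytic Costs

Let $\Pi$ be the orthogonal projection onto $U^\perp$.

**Theorem 1.** Under Assumptions 1 and 2, the following statements hold for a.e. $X(0)$.

1. If $U_i=\mathbb R^p$, then $h_i$ is a quadratic for every invisible analytic perturbation $h$. If $U_i\neq\mathbb R^p$, these components $h_i$ form an infinite-dimensional space.
2. Suppose $U_{ij}=U$ for all $i\ne j$. An analytic perturbation is invisible if and only if, up to additive constants,
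$$h_j(x)=\tfrac12x^\top Q_jx+b_j^\top x+\phi_j(\Pi x),$$
where the $Q_j$ are symmetric, the $\phi_j$ are analytic on $U^\perp$, and
$$\sum_jQ_j=0,\quad\sum_jb_j=0,\quad\sum_j\phi_j=0,\quad\sum_jQ_jx_j(t)=0\ \ (0\le t\le n-2).\tag{6}$$
3. If $A$ is as in Lemma 3, then $U_{ij}=U$ for all $i\ne j$, and $\dim U=\min\{n-1,p\}$. If also $p\ge2$ and $n\ge4$, then for each $i$ every quadratic occurs as $h_i$ in an invisible quadratic perturbation.

*Proof:* See Appendix D. ∎

**Remark 1.** Generically, an analytic cost is therefore determined up to a quadratic exactly when $n>p$. This is consistent with [4, Theorem 2], since linear terms with zero sum are always invisible. However, when $n>p$, the third derivatives of every $f_i$ are determined at every point.

**Remark 2.** The determination of derivatives of order three and higher does not require knowledge of $A$. If $(A',f')$ yields the same iterates as $(A,f)$, then (2) with $i=1$ shows that
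$$h_j=f_j'-f_j+\frac n{2\eta}(a_{1j}-a'_{1j})\|x\|^2$$
is invisible. Alternatively, an honest-but-curious node $i$ that knows $A$ needs no tapped link. It knows $x_i(t)+\eta\sum_{s<t}y(s)=(A^tX(0))_i$. Under Lemma 3, the first $n$ of these values determine $X(0)$, and (2) then gives all the iterates.

For generalized linear models, the part of the cost that is exposed when $n\le p$ already identifies the data.

**Corollary 1.** Let $\ell:\mathbb R\to\mathbb R$ be analytic and not a polynomial. Consider admissible profiles of the form
$$f_j(x)=\int\ell(a^\top x)\,d\pi_j(a)+q_j(x),$$
where $q_j$ is a quadratic and $\pi_j$ is a compactly supported probability measure on $\{a\in\mathbb R^p:a_1=1\}$. Let $A$ be as in Lemma 3, and let the true profile have this form and satisfy Assumption 2(b). For all $n\ge2$, all $p$ and a.e. $X(0)$, the iterates determine every $\pi_i$ within this class.

*Proof:* Put $v=x_1(0)-x_2(0)\in U$. By Fubini's theorem, $\pi_i(v^\perp)=0$ for a.e. $X(0)$. Suppose a profile with measures $\pi_j'$ gives the same iterates, and let $\Delta=\pi_i'-\pi_i$. Theorem 1 gives $\int(a^\top v)^3\ell'''(a^\top x)\,d\Delta=0$ for all $x$. Apply $\partial^\alpha$ and take $x=s\mathbf e_1$ with $\ell^{(3+|\alpha|)}(s)\ne0$. This shows that all moments of the compactly supported measure $(a^\top v)^3\Delta$ vanish. Hence $\pi_i'=\pi_i$ off $v^\perp$. Both measures have total mass one, so they are equal. ∎

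This covers regularized logistic regression with an intercept, since the labels enter only the linear term. In contrast, $F$ depends on the feature distributions only through their sum.

### C. The Sharp Degree for Smooth Costs

A smooth cost can be changed freely away from the iterates. We therefore ask which of its derivatives at $x^\star$ are hidden.

**Definition 3.** The *hidden degree* of a run is the supremum of the integers $q$ such that some invisible perturbation has a nonzero derivative of order $q$ at $x^\star$.

For $n>p$, define
$$D(n,p)=\max\left\{p,\ \left\lfloor\frac{n-2}{\lfloor(n-1)/p\rfloor}\right\rfloor\right\}.$$

**Theorem 2.** For each strongly connected $\mathcal G$ and each $p$, there is $\delta=\delta(\mathcal G,p)\in\mathbb N\cup\{\infty\}$ with the following property. For a.e. $A$, every admissible $f$ satisfying Assumption 2(b), and a.e. $X(0)$, the hidden degree equals $\delta$. Moreover:

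1. If $n\le p$, then $\delta=\infty$.
2. If $n>p$, then $\min\{2,p\}\le\delta\le D(n,p)$.
3. If $n>p$ and $\mathcal G$ is the bidirectional star, then $\delta=D(n,p)$.
4. If $\mathcal G$ has a directed Hamiltonian cycle and $n>4+2p^2\ln(np^2)$, then $\delta=\min\{2,p\}$.

*Proof:* See Appendix E. ∎

**Remark 3.** We have $D(n,p)\le\max\{p,2p-2\}$, and $D(n,p)=p$ once $n>p(p-1)$. Thus a large star hides derivatives up to order $p$, whereas a large ring hides none beyond order two.

### D. Finite Horizons and Inexact Observations

**Theorem 3.**

1. Let Assumptions 1 and 2(a) hold, and let $f$ be analytic. Let $\mathcal H$ be a linear space of analytic perturbations of dimension $R<\infty$. For a.e. $X(0)$, every $h\in\mathcal H$ with $r_h(t)=0$ for all $t<R$ is invisible.
2. Fix a run as in Theorem 2 with $n>p$, a closed ball $B$ containing its iterates, and a multi-index with $|\alpha|>\delta$. There are constants $K$, $C$, $\theta\in(0,1)$ and $\beta>1$ such that the following holds for all $T\ge0$ and $\epsilon\ge0$. If an admissible $f'$, with the same $A$ and $\eta$, has iterates satisfying $\|x_j'(t)-x_j(t)\|\le\epsilon$ for all $j$ and $t\le T+1$, then
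$$\max_i|\partial^\alpha f_i'(x^\star)-\partial^\alpha f_i(x^\star)|\le C\left(\theta^T\|f'-f\|_{C^K(B)}+\beta^T\epsilon\right).$$

*Proof:* See Appendix F. ∎

Within a bounded class of costs, the uncertainty about each exposed derivative thus vanishes at a linear rate. With observation error $\epsilon$, a horizon of order $\log(1/\epsilon)$ reduces it to a positive power of $\epsilon$. The constants depend on the run and may be large; we do not claim a numerically efficient attack.

**Remark 4.** The leak has a simple remedy. If all agents start from one point, then (2) is centralized gradient descent on $F/n$, and every perturbation with $\sum_jh_j=0$ is invisible. Linear convergence is retained. Independent random initialization, on the other hand, almost surely places the run in the setting of the theorems above.

## IV. EXAMPLES

**Example 1.** Take $n=5$ and $p=3$, the dimensions simulated in [4], with generic parameters. By (11) in Appendix D, the invisible analytic perturbations form, modulo constants, a space of dimension $(n-1)p(p+1)/2=24$. The iterates do not determine the Hessian of any single least-squares cost. With logistic costs, they determine every agent's feature distribution.

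**Example 2.** For $p=3$, the hidden degree of the star is infinite for $n\le3$. It equals $3,3,4$ for $n=4,5,6$, and equals $3$ for all $n\ge7$. So it is not monotone in the network size.

**Example 3.** Assumption 2(b) cannot be dropped. Let $n=2$, $p=1$ and $f_1=f_2=\kappa x^2/2$, and let $A$ be symmetric with $\lambda_2=1-\eta\kappa$. Then $x_j(t)=\lambda_2^tx_j(0)$. For nonzero initial states and any $\omega$, the perturbation with $h_1'(x)=\sin(\omega x/x_1(0))$ and $h_2'(x)=-\sin(\omega x/x_2(0))$ is invisible, although $n>p$.

## V. CONCLUSION AND FUTURE WORK

We characterized what ideal gradient averaging conceals in a generic run of PrFTPS-GD. When agents outnumber variables, only quadratic parts of analytic costs stay hidden. For smooth costs, the largest hidden degree over all digraphs is exactly $D(n,p)$.

It remains open to compute $\delta(\mathcal G,p)$ combinatorially for a general digraph, and to treat repeated Hessian eigenvalues and time-varying weights.

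## APPENDIX

### A. Proof of Lemma 1

Write (3) as $\mathbf x\mapsto\Phi(\mathbf x)$, where $\mathbf x=(z,d)$ and $\sum_ju_jd_j=0$. The Jacobian $D\Phi$ is block triangular. It is invertible everywhere, because $A$ is invertible and $\eta L<1$. The matrix $J=D\Phi(0)$ has eigenvalues $\nu_l$ and $\lambda_k$, $k\ge2$. Fix $\rho<1$ larger than its spectral radius. Since
$$\|z(t+1)\|\le(1-\eta\mu)\|z(t)\|+\eta L\max_j\|d_j(t)\|,$$
orbits tend to $0$ locally uniformly. In a suitable norm, $\|D\Phi\|\le\rho$ near $0$. Hence $\Phi^t$ and $D\Phi^t$ are $O(\rho^t)$, locally uniformly.

*Linearizing coordinates.* By Assumption 2(b), the $\nu_l$ are distinct and are not eigenvalues of $A$. Also, $\nu_l$ is not a product of two or more eigenvalues of $J$. Indeed, $\nu_l=\nu^\alpha\prod_{k\ge2}\lambda_k^{\beta_k}$ with nonnegative exponents forces $\alpha=\mathbf e_l$, and then $\beta=0$.

Therefore $P\mapsto P\circ J-\nu_lP$ is invertible on forms of each degree at least two. Starting from a left eigenvector of $J$ and solving degree by degree, we obtain a real formal series $\hat\psi_l$, without constant term, such that $\hat\psi_l\circ\Phi=\nu_l\hat\psi_l$ formally. The $z$-parts of these $p$ eigenvectors form an eigenbasis of $\nabla^2F(0)$. Hence $w=\hat\psi(z,d)$ has a formal inverse $z=\hat\chi(w,d)$.

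Let $\psi_{l,K}$ be the truncation of $\hat\psi_l$ at degree $K$, where $\rho^{K+1}<\min_l\nu_l$. The function $\psi_{l,K}\circ\Phi-\nu_l\psi_{l,K}$ is $O(\|\mathbf x\|^{K+1})$, and its derivative is $O(\|\mathbf x\|^K)$. By telescoping, $\nu_l^{-t}\psi_{l,K}\circ\Phi^t$ converges locally in $C^1$ to a function $\psi_l$, with
$$\psi_{l,K}(\Phi^t\mathbf x)=\nu_l^t\psi_l(\mathbf x)+O(\rho^{(K+1)t}).\tag{7}$$
The limit does not depend on $K$. It satisfies $\psi_l\circ\Phi=\nu_l\psi_l$ and $D\psi_l(0)\ne0$. Taking $t$ large in
$$D\psi_l(\mathbf x)=\nu_l^{-t}D\psi_l(\Phi^t\mathbf x)\,D\Phi^t(\mathbf x)$$
shows that $D\psi_l$ vanishes nowhere. So the zero set of $\psi_l$ is null, and for a.e. $X(0)$ all the numbers $b_l=\psi_l(\mathbf x(0))$ are nonzero.

Put $w_l(t)=b_l\nu_l^t$. Truncate the identity $z=\hat\chi(\hat\psi(z,d),d)$ at arbitrarily large degrees and use (7). This shows that $z(t)$ has the expansion $\hat z=\hat\chi(w(t),d(t))$. By Taylor's theorem, the left side of (4) is the expansion of $r_h(t)$ for any smooth $h$. Thus invisibility implies (4).

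*Freeing the variable $z$.* Let $G(\zeta,d)=\sum_j\nabla\hat h_j(\zeta+d_j)$, and write $G(\hat\chi(w,d),d)=\sum_\alpha w^\alpha G_\alpha(d)$. Equation (4) becomes
$$\sum_\alpha b^\alpha(\nu^\alpha)^tG_\alpha(d(t))=0.$$
The bases in the term indexed by $\alpha$ lie in the coset $\nu^\alpha\Gamma$, and these cosets are disjoint. Hence $G_\alpha(d(t))=0$ for every $\alpha$.

Finally, $G(\zeta,d)=\sum_\alpha\hat\psi(\zeta,d)^\alpha G_\alpha(d)$. Substituting $d=d(t)$ gives (5). The substitution can be made termwise, since only finitely many $\alpha$ contribute to a given monomial in $\zeta$ and a given base. ∎

### B. Proof of Lemma 2

*Passing to polynomial curves.* Consider the finite-dimensional space of homomorphisms $\Gamma\to\mathbb R$. Those that are positive on $\lambda_2,\dots,\lambda_n$ form an open cone containing $-\log|\cdot|$. By Assumption 2(a), taking equal values on two distinct eigenvalues defines a proper hyperplane. Choose a rational point of the cone outside these hyperplanes and rescale it. We obtain a homomorphism $N:\Gamma\to n\mathbb Z$ with distinct positive values on the distinct eigenvalues other than $1$.

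On the subring of $\mathcal E$ whose bases are products of the $\lambda_k$, the rule
$$t^a\gamma^t\mapsto\tau^{a+N(\gamma)}$$
defines a ring homomorphism into $\mathbb C[[\tau]]$. It is well defined and commutes with substitution into power series, because each power of $\tau$ receives finitely many terms. It sends $d_j(t)$ to a polynomial vector $P_j(\tau)$ with $P_j(0)=0$. Distinct terms $t^a\lambda^t$ with $a<n$ and $\lambda\in\{\lambda_2,\dots,\lambda_n\}$ go to distinct powers of $\tau$. Therefore, for $\xi_0\in\mathbb C^p$,
$$\xi_0^\top(P_i-P_j)'\equiv0\quad\Longleftrightarrow\quad\xi_0\perp U_{ij}.\tag{8}$$

*Elimination.* Fix $l$ and put $g_j=\partial_l\hat h_j$. Let $\xi=(\xi_1,\dots,\xi_p)$ act on $\mathbb C[[\zeta]]$ as $\nabla_\zeta$. By Taylor's formula, the image of (5) is
$$\sum_k e^{\xi^\top P_k(\tau)}g_k=0.$$
Apply $\partial_\tau-\xi^\top P_j'(\tau)$ to a term $C_k(\tau,\xi)e^{\xi^\top P_k}g_k$, where $C_k$ is a polynomial. The effect is to replace $C_k$ by
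$$\big(\partial_\tau+\xi^\top(P_k-P_j)'\big)C_k.$$
For $k=j$ this is $\partial_\tau C_j$, so a high enough power of the operator removes term $j$. Remove all terms $j\ne i$ in turn. We are left with $C(\tau,\xi)e^{\xi^\top P_i}g_i=0$, where $C$ arises from $1$ by applying operators $\partial_\tau+\xi^\top(P_i-P_j)'$. After multiplying by $e^{-\xi^\top P_i}$, we see that each coefficient of $C$ with respect to $\tau$ annihilates $g_i$.

Suppose $\xi_0^\top v\ne0$. By (8), each polynomial $\xi_0^\top(P_i-P_j)'$ with $j\ne i$ is nonzero. For a nonzero polynomial $b(\tau)$, the operator $\partial_\tau+b$ is injective on $\mathbb C[\tau]$, by comparison of degrees. Hence $C(\cdot,\xi_0)\ne0$.

So $\xi^\top v$ vanishes on the common zeros of the coefficients of $C$. By Hilbert's Nullstellensatz, a power of $\xi^\top v$ lies in the ideal they generate. This power annihilates $\partial_l\hat h_i$ for every $l$, and the next power annihilates $\hat h_i$. ∎

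### C. Proof of Lemma 3

Let $\mathcal L$ be a weighted Laplacian, with zero row sums, of a strongly connected digraph. Let $\Bbbk\subseteq\mathbb R$ be a field containing its entries. For indeterminates $w_1,\dots,w_n$, put $W=\operatorname{diag}(w)$ and
$$\chi_{\mathcal L}(\theta)=\det(\theta W-\mathcal L)/\theta .$$
We first show that $\chi_{\mathcal L}$ has Galois group $S_{n-1}$ over $\Bbbk(w)$.

*Irreducibility.* The polynomial $\chi_{\mathcal L}$ has degree one in each $w_i$, so in a factorization each $w_i$ occurs in only one factor. By the matrix-tree theorem, $\chi_{\mathcal L}(0)=\pm\sum_i\tau_iw_i$ with all $\tau_i>0$. Hence one factor contains every $w_i$, and the other lies in $\Bbbk[\theta]$. The latter divides the coefficient $\pm\tau_1$ of the monomial $w_1$, so it is constant. By Gauss's lemma, the Galois group is transitive.

*Induction on $n$.* The case $n=2$ is trivial. For $n\ge3$, let $\mathcal L'$ be the Schur complement of the entry $\mathcal L_{nn}$. It is a Laplacian of a strongly connected digraph on $n-1$ nodes, and
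$$\chi_{\mathcal L}|_{w_n=0}=-\mathcal L_{nn}\chi_{\mathcal L'}.$$
At $w_n=0$, the reversed polynomial $\theta^{n-1}\chi_{\mathcal L}(1/\theta)$ therefore keeps its degree and is separable. Its roots are $0$ and the reciprocals of the roots of $\chi_{\mathcal L'}$. The Galois group of a separable specialization of the same degree embeds, as a permutation group, in the original Galois group [17, Ch. VII, §2]. So our transitive group contains a copy of $S_{n-2}$ fixing one root. It is therefore $S_{n-1}$.

*Generic weights.* Every weight matrix is uniquely of the form $A=I-W^{-1}\mathcal L$ with $\mathcal L_{ii}=1$ and $w_i>1$. By Fubini's theorem, for a.e. $A$ the $w_i$ are algebraically independent over the field $\Bbbk$ generated by the entries of $\mathcal L$. Then $\lambda_k=1-\theta_k$, where $\theta_2,\dots,\theta_n$ are the roots of $\chi_{\mathcal L}$. Choose $v_2$ with entries in $\Bbbk(w,\theta_2)$, and let $v_3,\dots,v_n$ be its conjugates. The Galois group permutes $v_2,\dots,v_n$ arbitrarily.

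Any $s$ rows of $V$ have rank $s$. So some minor on these rows that uses the first column is nonzero, and by conjugation all such minors are nonzero. If $v_{jk}=0$ for one $k\ge2$, the same holds for all $k\ge2$. Then $\mathbf e_j$ is proportional to $u$, which is impossible. This proves part 2.

The determinant $\det A$ is a nonconstant polynomial in the $1/w_i$. It is thus transcendental over $\Bbbk$, and in particular neither zero nor a root of unity. Suppose $\prod_{k\ge2}\lambda_k^{\beta_k}=1$ with $\beta\ne0$. The $\beta_k$ cannot all be equal, so a transposition gives $(\lambda_k/\lambda_{k'})^b=1$ for some $k\ne k'$ and $b\ge1$.

The discriminant of $\prod_{k\ge2}(s-\lambda_k^b)$ is a rational function of $w$ over $\Bbbk$, so it vanishes identically. Now replace $w$ by $w/\epsilon$. The eigenvalues become $1-\epsilon\theta_k$, and their $b$th powers are distinct for small $\epsilon>0$. This contradiction proves part 1. ∎

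### D. Proof of Theorem 1

1\) Let $h$ be an invisible analytic perturbation, and let $v\in U_i$. By Lemmas 1 and 2 and analyticity, $\partial_v^Kh_i\equiv0$. So $h_i$ is a polynomial on each line parallel to $v$. Its Hessian is bounded, so this polynomial has degree at most two:
$$h_i(x+sv)=h_i(x)+s\,\partial_vh_i(x)+\tfrac12s^2\partial_v^2h_i(x).$$
The Hessian in $x$ of the left side is bounded in $s$. Hence
$$\partial_vh_i\ \text{ is affine for every }v\in U_i.\tag{9}$$
If $U_i=\mathbb R^p$, it follows that $h_i$ is a quadratic. Otherwise, choose $j\ne i$ and a real $\xi\ne0$ orthogonal to $U_{ij}$. For every $\omega$, the perturbation $h_i=-h_j=\cos(\omega\xi^\top x)$, with all other components zero, is invisible.

2\) Let $h$ be invisible. Integrating (9) along the segment from $\Pi x$ to $x$ shows that $h_j(x)-h_j(\Pi x)$ is a quadratic. Thus $h_j$ has the stated form. By moving a quadratic out of $\phi_j$, we may assume that $\phi_j$ vanishes to third order at $0$. The term of base $1$ in (5) gives $\sum_j\nabla h_j\equiv0$, which yields the first three conditions in (6).

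The vector $\Pi x_j(t)$ does not depend on $j$. So for any $h$ of the stated form satisfying these three conditions,
$$r_h(t)=\sum_jQ_jx_j(t)=\sum_jQ_jd_j(t).$$
This sequence obeys a linear recurrence of order $n-1$. It therefore vanishes identically exactly when the last condition in (6) holds. This proves both directions.

3\) Write $X(0)=\sum_kv_kc_k^\top$ with $c_k\in\mathbb C^p$. Then
$$d_j(t)=\sum_{k\ge2}\lambda_k^tv_{jk}c_k.\tag{10}$$
By Lemma 3, $v_{ik}\ne v_{jk}$ for $i\ne j$ and $k\ge2$. So the complexification of every $U_{ij}$ is $\operatorname{span}\{c_2,\dots,c_n\}$, and $U_{ij}=U$. For a.e. $X(0)$, this space has dimension $\min\{n-1,p\}$.

Work with complex symmetric matrices, and make the invertible change of variables $M_k=\sum_jv_{jk}Q_j$. By (10), the conditions on the $Q_j$ become
$$M_1=0,\qquad M_kc_k=0\quad(k\ge2).\tag{11}$$
We have $Q_i=\sum_k(V^{-1})_{ki}M_k$, and the coefficients with $k\ge2$ are nonzero by Lemma 3. Hence $Q_i$ ranges over the sum of the spaces $\{M:Mc_k=0\}$.

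Under the trace pairing, the annihilator of this sum consists of the quadratic forms in $\xi$ that are divisible by every $c_k^\top\xi$. If $p\ge2$ and $n\ge4$, then $c_2,c_3,c_4$ are pairwise independent for a.e. $X(0)$, so the annihilator is zero. Thus $Q_i$ is arbitrary. Taking real parts gives real solutions, and $b_i$ is arbitrary as well. ∎

### E. Proof of Theorem 2

*Reduction to linear algebra.* For $X\in\mathbb C^{n\times p}$, let
$$\mathcal S=\Big\{\mathbf 1\zeta^\top+\sum_{t=0}^{n-2}s_tA^tX:\ \zeta\in\mathbb C^p,\ s_t\in\mathbb C\Big\}.$$
If $A$ has simple spectrum and $X=\sum_kv_kc_k^\top$, a Vandermonde argument gives
$$\mathcal S=\Big\{\mathbf 1\zeta^\top+\sum_{k\ge2}s_kv_kc_k^\top:\ \zeta\in\mathbb C^p,\ s_k\in\mathbb C\Big\}.\tag{12}$$
For $q\ge1$, let $\mathcal N_q$ be the space of tuples of complex forms of degree $q$ such that
$$\sum_j\nabla h_j(Y_j)=0\qquad\text{for all }Y\in\mathcal S.\tag{13}$$
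Differentiating in $\zeta$ shows that $\mathcal N_q=0$ implies $\mathcal N_{q+1}=0$.

The space $\mathcal N_q$ is the kernel of a matrix whose entries are real polynomials in $(A,X)$. Let $X$ range over complex matrices, and $A$ over the closure of the set of weight matrices. The minimum of $\dim\mathcal N_q$ over this range is attained at a.e. real pair $(A,X)$. Define $\delta$ as the supremum of the $q$ for which this minimum is positive.

Take such a pair, minimizing for all $q$, with $X=X(0)$ and with Lemmas 1 and 3 in force. Substitute (10) into (5). Distinct monomials in $\lambda_2,\dots,\lambda_n$ are distinct numbers, so the $\lambda_k^t$ may be replaced by independent variables $s_k$. Separating homogeneous parts and using (12), we obtain:
$$\text{if }\hat h\text{ satisfies (4), then its part of degree }q\text{ lies in }\mathcal N_q\text{ for all }q\ge1.\tag{14}$$
So the hidden degree is at most $\delta$.

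Conversely, a nonzero $\mathcal N_q$ contains a nonzero real tuple. Every $X(t)$ lies in $\mathcal S$. Multiply the tuple by a smooth compactly supported function equal to $1$ near a closed ball containing the iterates. The result is an invisible perturbation with a nonzero derivative of order $q$ at $x^\star$. Hence the hidden degree equals $\delta$.

1\) If $n\le p$, choose a real $\xi\ne0$ orthogonal to $U$. The tuple $h_1=-h_2=(\xi^\top x)^q$, with all other components zero, lies in $\mathcal N_q$ for every $q$.

2\) Linear forms with zero sum lie in $\mathcal N_1$. For $p\ge2$, the system (11) has nonzero solutions, so $\mathcal N_2\ne0$. This gives the lower bound.

Put $m=n-1$, $g=\lfloor m/p\rfloor$ and $q=D(n,p)+1$. Then $qg\ge m$ and $q-1\ge p$. Fix $A$ as in Lemma 3. It suffices to find one complex $X$ with $\mathcal N_q=0$.

For $I\subseteq\{2,\dots,n\}$, let $V_I=\operatorname{span}(\{\mathbf 1\}\cup\{v_k:k\in I\})$. We use the following fact, familiar for products of maximum distance separable codes:
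$$|I^1|+\dots+|I^r|\ge m\quad\Longrightarrow\quad\operatorname{span}(V_{I^1}\odot\dots\odot V_{I^r})=\mathbb C^n.\tag{15}$$
To prove it, fix $i$ and split the other agents into $r$ groups of sizes at most $|I^1|,\dots,|I^r|$. By Lemma 3, $V_{I^b}$ contains a vector equal to $1$ at $i$ and to $0$ on group $b$. The product of these vectors is $\mathbf e_i$.

Partition $\{2,\dots,n\}$ into sets $I_1,\dots,I_p$ of size $g$ and a remainder $I_0$. Choose $c_k=\mathbf e_l$ for $k\in I_l$ with $l\ge1$, and $c_k=\mathbf 1$ for $k\in I_0$.

Let $h\in\mathcal N_q$, and let $\omega\in\mathbb C^n$ have entries $\omega_j=\partial_{l_1}\cdots\partial_{l_q}h_j$. By (12), $\mathcal S$ contains $\varphi\mathbf e_l^\top$ for every $\varphi\in V_{I_l}$. Differentiating component $l_q$ of (13) in $q-1$ such directions gives
$$\omega\perp V_{I_{l_1}}\odot\dots\odot V_{I_{l_{q-1}}}.\tag{16}$$
Suppose the indices are not all equal, and order them so that $l_{q-1}\ne l_q$. Relation (16) also holds with these two indices exchanged. Hence
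$$\omega\perp V_{I_{l_1}}\odot\dots\odot V_{I_{l_{q-2}}}\odot V_{I_{l_{q-1}}\cup I_{l_q}}.$$
The sizes of these sets add up to $qg\ge m$, so $\omega=0$ by (15).

Only pure powers remain, so $h_j(\zeta)=\sum_l\omega_{jl}\zeta_l^q$. Component $l$ of (13) now reads $\sum_j\omega_{jl}Y_{jl}^{q-1}=0$, and column $l$ of $Y$ ranges over $V_{I_l\cup I_0}$. By polarization, $(\omega_{jl})_j$ is orthogonal to all products of $q-1$ vectors from this space. Since
$$(q-1)(g+|I_0|)\ge pg+|I_0|=m,$$
(15) gives $h=0$.

3\) Let node $n$ be the center, and write $a_j=a_{jj}$ for $j\le m$. Take $A$ as in Lemma 3, with the $a_j$ distinct. We show that $\mathcal N_{D(n,p)}\ne0$ for every $X$.

Normalize $v_{nk}=1$. Row $j\le m$ of the eigenvalue equation gives $(\lambda_k-a_j)v_{jk}=1-a_j\ne0$, so $v_{jk}=1+(1-\lambda_k)/(\lambda_k-a_j)$. After rescaling the $s_k$, every $Y\in\mathcal S$ has rows $Y_j=Y(a_j)$ for $j\le m$, where
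$$Y(a)=Y_n+\sum_{k\ge2}\frac{s_kc_k}{\lambda_k-a}.$$

*Solutions of degree $p$.* The forms of degree $p$ in $p$ variables have dimension $M=\binom{2p-1}p$. The forms of degrees $1,\dots,p-1$ have total dimension $M-1$. Impose on forms $h_1,\dots,h_n$ of degree $p$ the conditions
$$\sum_{j=1}^nh_j=0,\qquad\sum_{j=1}^m\frac{\partial_{c_k}^rh_j}{(\lambda_k-a_j)^r}=0\quad(2\le k\le n,\ 1\le r<p).\tag{17}$$
These are $M+m(M-1)<nM$ linear equations in $nM$ unknowns, so there is a nonzero solution.

Expand the left side of (13) in powers of $s$. The constant term vanishes by (17), and there are no terms of degree $p$ or higher. For $1\le|\alpha|<p$, the coefficient of $s^\alpha/\alpha!$ is
$$\sum_{j=1}^m\Big(\prod_k(\lambda_k-a_j)^{-\alpha_k}\Big)\Big(\prod_k\partial_{c_k}^{\alpha_k}\Big)\nabla h_j(Y_n).$$
By partial fractions, $\prod_k(\lambda_k-a)^{-\alpha_k}$ is a linear combination of the functions $(\lambda_k-a)^{-r}$ with $1\le r\le\alpha_k$. The coefficient is therefore a combination of derivatives of the sums in (17), and it vanishes. Thus $\mathcal N_p\ne0$.

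*Solutions of degree $q=\lfloor(m-1)/g\rfloor$ when $q>p$.* Since $p(g+1)>m$, there is a nonzero polynomial vector $\xi(a)=\xi_0+\dots+\xi_ga^g$ with $\xi(\lambda_k)^\top c_k=0$ for all $k\ge2$. The poles of $\xi(a)^\top Y(a)$ then cancel. It is a polynomial of degree at most $g$, whose coefficient of $a^g$ is $\xi_g^\top Y_n$. Hence
$$\Psi(a)=\xi(a)\big(\xi(a)^\top Y(a)\big)^{q-1}$$
is a polynomial vector of degree at most $qg\le m-1$.

Let $\omega_j=\prod_{i\le m,\,i\ne j}(a_j-a_i)^{-1}$. By Lagrange interpolation, $\sum_{j\le m}\omega_j\Psi(a_j)$ is the coefficient of $a^{m-1}$ in $\Psi$. This coefficient is $\xi_g(\xi_g^\top Y_n)^{q-1}$ if $qg=m-1$, and is zero otherwise. Therefore (13) holds for
$$h_j(x)=\omega_j\big(\xi(a_j)^\top x\big)^q\quad(j\le m),\qquad h_n(x)=\begin{cases}-(\xi_g^\top x)^q,&qg=m-1,\\0,&qg<m-1.\end{cases}$$
This tuple is nonzero, because $\xi$ has at most $g<m$ zeros. Together with part 2, this gives $\delta=D(n,p)$.

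4\) Label the nodes by $\mathbb Z_n$ along the cycle, and let $C$ be the corresponding cyclic shift. The matrix $A=(I+C)/2$ lies in the closure of the set of weight matrices and has simple spectrum. Its eigenvectors are the characters of $\mathbb Z_n$. Index them by $k\in\mathbb Z_n$, so that $v_0=\mathbf 1$ and $v_k\odot v_{k'}=v_{k+k'}$.

Assign each nonzero $k$ independently and uniformly to one of $I_1,\dots,I_p$. Every residue is the sum of at least $(n-4)/2$ disjoint pairs of distinct nonzero residues. So the probability that $I_l+I_{l'}\ne\mathbb Z_n$ for some $l,l'$ is at most $np^2e^{-(n-4)/(2p^2)}<1$.

Fix a partition for which all these sumsets equal $\mathbb Z_n$, and take $c_k=\mathbf e_l$ for $k\in I_l$. Then (16) with $q=3$ forces all third derivatives to vanish. Thus $\mathcal N_3=0$ and $\delta\le2$. Part 2, with $D(n,1)=1$, completes the proof. ∎

### F. Proof of Theorem 3

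1\) Let $\mathcal H_T(X)$ be the space of $h\in\mathcal H$ whose first $T$ residuals vanish along the run started at $X$. It is the kernel of a matrix that is analytic in $X$. So its dimension equals its minimum $k_T$ outside a null set.

Since $R=k_0\ge k_1\ge\dots\ge0$, we have $k_T=k_{T+1}$ for some $T\le R$. Hence $\mathcal H_T(X)=\mathcal H_{T+1}(X)$ outside a null set. The map $\Phi$ is a local diffeomorphism, so a.e. orbit avoids this set at all times. Along such an orbit, $T$ consecutive zero residuals force the next residual to vanish. Induction proves the claim.

2\) Fix $i$. Each coefficient of the left side of (4) is a linear functional of finitely many coefficients of $\hat h$. By (14), the functional $\partial^\alpha\hat h_i(0)$ vanishes whenever all of these do. The tuples of formal series form the full algebraic dual of the space of finitely supported functionals. Hence $\partial^\alpha\hat h_i(0)$ is a finite linear combination of coefficients of the left side of (4).

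Choose $\sigma\in(0,1)$ smaller than the moduli of all bases in this combination, and different from the modulus of every base. Choose $K\ge|\alpha|$ with $\rho^{K-1}\le\sigma$, where $\rho$ is as in Appendix A. Let $E_h$ be the part of the expansion of $r_h$ with $|\gamma|>\sigma$. Expanding each $\nabla h_j$ to degree $K-2$ gives, uniformly in $h$,
$$\|r_h(t)-E_h(t)\|\le C_1\sigma^t\|h\|_{C^K(B)}.$$

All the $E_h$ lie in one shift-invariant space of sequences, of some finite dimension $M$. There is $\sigma_1\in(\sigma,1)$ such that every eigenvalue of the shift on this space has modulus greater than $\sigma_1$. The first $M$ values determine an element of the space, and the $t$th power of the inverse shift has norm $O(\sigma_1^{-t})$. For $T\ge M$, we therefore have
$$|\partial^\alpha h_i(0)|\le C_2\sigma_1^{-T}\max_{T-M<t\le T}\|E_h(t)\|\le C_3\sigma_1^{-T}\Big(\sigma^T\|h\|_{C^K(B)}+\max_{t\le T}\|r_h(t)\|\Big).$$
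Since $K\ge|\alpha|$, enlarging $C_3$ makes the final bound valid for $T<M$ as well.

Now take $h=f'-f$. By (2), the average gradients of the two runs differ by at most $2\epsilon/\eta$ for $t\le T$. Each $\nabla f_j'$ is $(1/\eta)$-Lipschitz, so $\|r_h(t)\|\le3n\epsilon/\eta$ for $t\le T$. The claim follows with $\theta=\sigma/\sigma_1$ and $\beta=1/\sigma_1$, after taking the largest constants over $i$. ∎
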